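# A time-memory lower bound for shortest path reoptimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

When shortest path trees are needed from many origins of one network, reoptimization methods try to save work by carrying a little information from each origin to the next. We study how many readings of arc costs any such method can save.

We construct networks with at most $n$ nodes, $m$ arcs and $\sigma$ origins, for $m\ge 6n\log n$, on which every algorithm with read-only costs, write-only output and $S$ bits of memory makes $\Omega(\sigma mn/(S\log^2 n))$ readings. This holds for $\log n\le S\le\varepsilon\min\{m,\sigma n\}/\log^3 n$, where $\varepsilon>0$ is a constant. The bound is unconditional, and it allows randomization and any order of output. In particular, with $O(n)$ words of memory, all-pairs shortest paths in dense networks require $\Omega(n^3/\log^3 n)$ time. The earlier bounds known to us have exponent $5/2$. For positive, polynomially bounded integer costs and $S$ at least a suitable multiple of $n\log n$, a dual algorithm attains the number of readings up to a factor $O(\log^3 n)$.

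## 1 Memory and reoptimization in shortest paths

Transportation models often call for the shortest path trees of many origins in the same network. It is natural to hope that the later trees can be obtained more cheaply than the first.

The early reoptimization methods of Murchland (1970) and Dionne (1978) update the whole distance matrix, and so need quadratic memory. The methods for a change of origin in [Gallo, 1980], [Florian, Nguyen and Pallottino, 1981] and [Gallo and Pallottino, 1982] keep only a tree and a few numbers per node. Within the same memory, Nguyen, Pallottino and Scutellà (1999) give tests that let several subtrees of the old tree be hung on the new one at once. With $n$ nodes and $m$ arcs, their algorithm takes $O(mn)$ time per origin, or $O(n^2)$ in a relaxed version.

None of these bounds improves on the $O(m+n\log n)$ time needed to start afresh with Dijkstra's algorithm [Fredman and Tarjan, 1987]. One may ask whether stronger tests, a better order of the origins, or a better choice of what to remember could do so. We show that, except in very sparse networks, any polynomial gain in the worst case must be paid for with memory.

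Let an algorithm have $S$ bits of memory, read-only arc costs and write-only output. Let $T$ be the number of times it reads a cost while serving $\sigma$ origins, and assume $m\ge 6n\log n$. For a constant $\varepsilon>0$ we prove the following worst-case bounds.

- Whatever the order of the output, $TS=\Omega(\sigma mn/\log^2 n)$ for $\log n\le S\le\varepsilon\min\{m,\sigma n\}/\log^3 n$ (Theorem 1).
- If the trees are written one after another, in an order chosen by the algorithm, then $TS=\Omega(\sigma mn)$ for $n\le S\le\varepsilon\min\{m,\sigma n\}/\log n$ (Theorem 2).
- For positive, polynomially bounded integer costs, $TS=O(\sigma mn\log n)$ is attained in expectation when $S$ lies between a suitable multiple of $n\log n$ and $\min\{m,\sigma n\}$ (Theorem 3). This upper bound counts readings only.

The best earlier bounds for shortest paths that we know in this model come from Boolean matrix multiplication. For that problem Abrahamson (1990) proved $T=\Omega(n^{3.5}/S)$ when $S$ is at least a multiple of $n$. Beame, Kornerup and Whitmeyer (2024) proved $T=\Omega(n^3/\sqrt S)$ when the output schedule does not depend on the input. Multiplication by blocks needs only $O(n^3/\sqrt S)$ readings, so with linear memory this route cannot pass the exponent $5/2$. Theorem 1 gives the exponent $3$, which is optimal.

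Two other results are close to ours. Abrahamson (1991) proved $TS=\Omega(n^4)$ for triple products and inverses of matrices over a field, by rank arguments that do not apply to minima of sums. Chakraborty, Kamma and Larsen (2018) proved that a Boolean matrix-vector product needs $\Omega(n^3/S)$ readings of the matrix, given $S$ precomputed bits with $n\le S\le n^2/4$. Theorem 2 is a relative of their bound in which the algorithm knows all the queries and chooses their order.

We use the stage argument of Borodin and Cook (1982). As in the Boolean results above, we also use the fact that a negative answer certifies many input values. The difficulty is that an algorithm may choose which origin-destination pairs to treat together: a few whole trees, a few destinations, a square block, or anything between. Our new ingredient is a network that is hard for all these choices at once. The answer for one pair certifies only a small fraction of the arcs, yet the answers for *every* large enough set of pairs certify a constant fraction.

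Section 2 sets up the model, Section 3 proves the lower bounds, and Section 4 gives the algorithm.

## 2 The reoptimization problem with bounded memory

### 2.1 The problem and the model

Let $G=(N,A)$ be a strongly connected directed graph without parallel arcs, and let $R\subseteq N$ be a set of origins. Both are known to the algorithm. The input is the vector of costs $c_{ij}$, $(i,j)\in A$. We write $d_s(t)$ for the distance from $s$ to $t$.

For each $s\in R$ and $t\ne s$, the algorithm must write a *record* that names the pair $(s,t)$ and gives either $d_s(t)$ or the last arc of a shortest path from $s$ to $t$. A run is *correct* if every pair receives a record and no record is wrong.

**Definition 1:** An *algorithm with $S$ bits and $T$ probes* runs for $T$ steps, and before each step is in one of at most $2^S$ states. The step number and the state determine an arc, whose cost is read; this is a *probe*. Together with that cost, they determine the next state and a list of records. Records cannot be read back.

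The initial state may be any function of the costs. A randomized algorithm is a probability distribution over such algorithms, and must be correct with probability at least $1/2$ on every input.

This is the usual branching program model, with free preprocessing. Computation between probes is not charged, so a lower bound on $T$ is also a lower bound on the time of a random access machine with $S$ bits of working memory. The bounds extend to the expected number of probes of an algorithm that never errs, since it can be stopped at twice the expectation.

**Definition 2:** An algorithm is *sequential* if, in every correct run, the records of each origin are consecutive. The order of the origins may depend on the costs.

The algorithms for a change of origin recalled in Section 1 are sequential, and use $O(n)$ words besides the input. A word has $O(\log n)$ bits.

Throughout, logarithms are binary, $n$ is sufficiently large, and $\varepsilon>0$ is a sufficiently small absolute constant.

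### 2.2 The far pair problem

We first isolate the part of the argument that does not concern paths. Take a set of $M$ *links*, with $M$ divisible by 8, each of which is *open* or *closed*. Take also origins $R$, destinations $Y$, and a known set of links $Z(s,t)$ for every $(s,t)\in R\times Y$.

A pair $(s,t)$ is *far* if all links of $Z(s,t)$ are closed. The *far pair problem* is to list exactly the far pairs, where a probe reveals the status of one link. A set of pairs *covers* the union of its sets $Z(s,t)$.

Divide the steps of an algorithm into $B=\lceil 8T/M\rceil$ consecutive *stages* of at most $M/8$ probes each.

**Property 1:** Suppose that $\log n\le S\le M/24$ and that

$$|Z(s,t)|\le \frac{M}{384\,S}\qquad\text{for all }(s,t). \tag{1}$$

If a randomized algorithm with $S$ bits solves the far pair problem in $B\le n^2$ stages, then it has a correct run in which

(a) at least three quarters of the pairs are far, and

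(b) the pairs listed in any one stage cover fewer than $M/4$ links.

**Proof:** Open the links independently with probability $p=24S/M$. By averaging, fix the random choices of the algorithm so that it is correct with probability at least $1/2$ on this distribution.

By (1), a given pair fails to be far with probability at most $1/16$. By Markov's inequality, (a) fails with probability at most $1/4$.

Now fix a stage and a state. Run the stage from that state on the random input, whether or not the algorithm would reach that state. This is a decision tree of depth at most $M/8$, and each leaf determines a list of pairs.

Consider a leaf whose list covers at least $M/4$ links. At least $M/8$ of these were not probed on the way to the leaf. Conditioned on reaching the leaf, they are still independently open with probability $p$. All the listed pairs are therefore far with conditional probability at most

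$$(1-p)^{M/8}\le e^{-3S}.$$

A correct run lists only far pairs. Summing over all stages and states, the probability that the run is correct and violates (b) is at most

$$B\,2^Se^{-3S}\le(2/e)^{3S}<1/4,$$

where we used $B\le n^2\le2^{2S}$. Hence some correct run satisfies both (a) and (b). $\diamondsuit$

## 3 A new lower bound for shortest path reoptimization

We need sets $Z(s,t)$ that are small enough for (1), and such that any large set of pairs covers a quarter of the links. They must also be realized by distances in a network with few nodes and arcs.

Fix $m$ and $\sigma$ with

$$6n\log n\le m\le n(n-1),\qquad 1\le\sigma\le n. \tag{2}$$

Define

$$\lambda=\lfloor\log(n/8)\rfloor,\quad \nu=2^\lambda,\quad \mu=\min\{2\lambda,\lfloor\log(m/4)\rfloor\},\quad M=2^\mu,\quad \rho=\min\{\sigma,\nu\}.$$

These values satisfy

$$n/16<\nu\le n/8,\qquad \lambda\le\mu\le2\lambda,\qquad m/256\le M\le m/4,\qquad \rho\ge\sigma/16. \tag{3}$$

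Let $L$ be the power of two with $\lambda\le L<2\lambda$, and let $P=\nu/L$. There will be $|R|=\rho$ origins and $|Y|=\nu$ destinations.

### 3.1 Basic properties

The first property is the standard random construction of a disperser, required here at all prefix lengths simultaneously.

**Property 2:** There are $\nu$ nonempty sets, each of at most $3L$ strings from $\{0,1\}^\lambda$, with the following property. For every power of two $y$ with $1\le y\le P$, the strings in any $y$ of the sets have, among their prefixes, at least half of all strings of length $\log(yL)$.

**Proof:** Draw $3L$ independent uniform strings for each set, and fix $y$. If the property fails for $y$, then the prefixes of the $3Ly$ strings drawn for some $y$ sets all lie in some half of the $yL$ possible prefixes.

There are at most $\nu^y2^{yL}\le2^{2Ly}$ ways to choose the sets and the half. For each choice the event has probability $2^{-3Ly}$. The total probability of failure is at most $\sum_{y\ge1}2^{-Ly}<1$. $\diamondsuit$

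Assign these sets to the origins without repetition, and likewise to the destinations. The strings assigned to a node are its *keys*.

For the rest of this subsection and the next, assume

$$\log n\le S\le\varepsilon\min\{m,\sigma n\}/\log^3 n. \tag{4}$$

Let $\kappa$ be the power of two with $2^{13}LS\le\kappa<2^{14}LS$, and put $h=\log(\kappa L^2)$. By (3) and (4) we have $\kappa L^2\le M$. Thus $h\le\mu\le2\lambda$ and $\kappa\le P^2$.

The links are the strings $z\in\{0,1\}^\mu$. Let $a(z)$ consist of the first $\lambda$ bits of $z$, and let $b(z)$ consist of its last $\lambda$ bits read backwards. Since $\mu\le2\lambda$, these two strings determine $z$. This is the bit-reversal pattern of the van der Corput point set.

A *split* is a pair of integers $(i,j)$ with $0\le i,j\le\lambda$ and $i+j=h$. For strings $u$ and $v$ of lengths $i$ and $j$, define the *cell*

$$[u,v]=\{z:\ u\text{ is a prefix of }a(z),\ v\text{ is a prefix of }b(z)\}.$$

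As $h\le\mu$, a cell fixes $h$ distinct bits of $z$. The cells of one split therefore partition the links into $2^h$ equal parts.

**Definition 3:** $Z(s,t)$ is the union, over all splits, of the cells $[u,v]$ such that $u$ is a prefix of a key of $s$ and $v$ is a prefix of a key of $t$.

**Property 3:** The sets $Z(s,t)$ satisfy (1).

**Proof:** There are at most $\lambda+1\le2L$ splits. Each contributes at most $(3L)^2$ cells of size $M/(\kappa L^2)$. Hence $|Z(s,t)|\le18LM/\kappa\le M/(384S)$. $\diamondsuit$

The next property finds a suitable split for any set of pairs.

**Property 4:** Let $E\subseteq R\times Y$ with $|E|\ge4L\kappa$. There are powers of two $x,y\in[1,P]$, with $xy=\kappa$, such that at least $y$ origins each occur in at least $x$ pairs of $E$.

**Proof:** Let $e_1\ge e_2\ge\dots\ge e_\nu$ be the numbers of pairs of the origins, padded with zeros. The admissible values of $y$ are the powers of two from

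$$y_0=\max\{1,\kappa/P\}\quad\text{to}\quad y_1=\min\{\kappa,P\}.$$

This range is nonempty because $1\le\kappa\le P^2$. Suppose that $e_y<\kappa/y$ for every admissible $y$, and divide the sum $|E|=\sum_r e_r$ into three parts.

- The terms with $r<y_0$ contribute at most $(y_0-1)\nu\le\kappa\nu/P=L\kappa$.
- For each admissible $y<y_1$, the terms with $y\le r<2y$ contribute at most $ye_y<\kappa$. There are at most $\lambda\le L$ such values of $y$.
- If $y_1=\kappa$, the terms with $r\ge y_1$ are smaller than 1 and so vanish. Otherwise $y_1=P$, and they contribute at most $\nu\kappa/P=L\kappa$.

Thus $|E|\le3L\kappa$, a contradiction. $\diamondsuit$

**Property 5:** Every set $E$ of at least $4L\kappa$ pairs covers at least $M/4$ links.

**Proof:** Take $x$, $y$ and $y$ origins as in Property 4. Put $i=\log(yL)$ and $j=\log(xL)$. Then $(i,j)$ is a split.

By Property 2, at least half of the strings $u$ of length $i$ are prefixes of a key of one of these origins. For each such $u$, fix one such origin $s$. It forms pairs of $E$ with at least $x$ destinations.

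By Property 2 again, at least half of the strings $v$ of length $j$ are prefixes of a key of one of these destinations. For each such $v$, the cell $[u,v]$ lies in $Z(s,t)$ for some $(s,t)\in E$.

So $E$ covers at least a quarter of the cells of the split $(i,j)$. These cells partition the links into equal parts. $\diamondsuit$

**Property 6:** Every randomized algorithm with $S$ bits for this far pair problem makes $\Omega(\sigma mn/(S\log^2 n))$ probes.

**Proof:** Let $k=4L\kappa$, so that $k<2^{16}L^2S$, and let $B_0=3\rho\nu/(4k)$. By (3) and (4), $2\le B_0\le n^2$ and $S\le M/24$.

If $B\le B_0$, take the run given by Property 1. It lists at least $3\rho\nu/4$ distinct pairs, so some stage lists at least $k$. By Property 5 they cover at least $M/4$ links, contrary to (b).

Hence $B>B_0$, and

$$T>(B-1)\frac M8\ge\frac{B_0M}{16}=\Omega\!\left(\frac{\rho\nu M}{SL^2}\right).$$

The claim follows from (3). $\diamondsuit$

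### 3.2 The network

A single distance can test all the splits at once, because a longer common prefix on one side compensates for a shorter one on the other.

We describe an undirected graph, in which each edge stands for two opposite arcs of equal cost. Its nodes are the origins, the destinations, a *hub* $H$, and the nodes of two complete binary trees of depth $\lambda$, called *left* and *right*. In each tree, the leaves are named by the strings of $\{0,1\}^\lambda$ in the usual way.

Put $W=2\lambda+1$ and $\theta=4\lambda-2h+1$, so that $1\le\theta<2W$. The edges are as follows.

| edge | cost |
|---|---|
| origin $s$ to the left leaf of each key of $s$ | $W$ |
| edge of either binary tree | $1$ |
| link $z$, joining left leaf $a(z)$ to right leaf $b(z)$ | $W$ if open, $3W$ if closed |
| destination $t$ to the right leaf of each key of $t$ | $W$ |
| each origin to $H$ | $W+\theta$ |
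| $H$ to each destination | $2W$ |

The graph is connected and has at most $6\nu\le n$ nodes. It has $M\le m/4$ links and at most $(6L+6)\nu\le\frac32n\log n\le m/4$ other edges, hence at most $m$ arcs. All costs are integers between 1 and $6\log n$. The graph itself does not depend on $S$.

**Property 7:** If $(s,t)$ is far, then $d_s(t)=3W+\theta$ and the only shortest path is $s,H,t$. Otherwise $d_s(t)<3W+\theta$ and no shortest path from $s$ to $t$ visits $H$.

**Proof:** Give level 0 to the origins, level 1 to $H$ and the left tree, level 2 to the right tree, and level 3 to the destinations. Each edge costs at least $W$ times the difference between the levels of its ends.

A path from $s$ to $t$ that ever descends a level, or uses a closed link, therefore costs at least $5W$. This exceeds the cost $3W+\theta$ of the path $s,H,t$.

Every remaining path other than $s,H,t$ passes through the left tree, one open link $z$, and the right tree. Let $f$ be the length of the longest common prefix of $a(z)$ with a key of $s$. Define $f'$ likewise for $b(z)$ and $t$. The best such path through $z$ costs

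$$3W+2(\lambda-f)+2(\lambda-f')=3W+\theta+2(h-f-f')-1.$$

By Definition 3, $z\in Z(s,t)$ exactly when $f+f'\ge h$. The displayed cost is thus below $3W+\theta$ if $z\in Z(s,t)$, and above it otherwise. $\diamondsuit$

**Theorem 1:** Let $m$ and $\sigma$ satisfy (2). There is a strongly connected graph with at most $n$ nodes, $m$ arcs and $\sigma$ origins on which, for every $S$ satisfying (4), every randomized shortest path algorithm with $S$ bits makes

$$T=\Omega\!\left(\frac{\sigma mn}{S\log^2 n}\right)$$

probes. This holds even for symmetric integer costs between 1 and $6\log n$.

**Proof:** A cost probe can be answered with at most one link probe. By Property 7, either kind of record for $(s,t)\in R\times Y$ tells whether the pair is far. Listing the pairs whose records say so solves the far pair problem with the same $S$ and $T$. Property 6 gives the bound. $\diamondsuit$

Taking $\sigma=n$ and $S=\Theta(n\log n)$ gives the case of linear memory.

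**Corollary 1:** For $n\log^5 n\le m\le n(n-1)$, computing all shortest path trees with read-only costs, write-only output and $O(n)$ words of memory takes $\Omega(mn/\log^3 n)$ time in the worst case.

In this setting, with positive costs, $n$ independent runs of Dijkstra's algorithm are therefore optimal up to a factor $O(\log^3 n)$.

The costs can be dispensed with, at the price of further logarithmic factors.

**Corollary 2:** Let $\log n\le S\le\varepsilon n^2/(2\log^5 n)$, and let a probe read one entry of an $n\times n$ adjacency matrix. With $S$ bits, computing the transitive closure of an acyclic graph takes $\Omega(n^4/(S\log^6 n))$ probes. So does computing all distances in an unweighted undirected graph.

**Proof:** Use the far pair problem of Section 3.1 with parameters $n'=\lfloor n/\log n\rfloor$, $m'=n'(n'-1)$ and $\sigma'=n'$. They satisfy (2) and (4).

For each split $(i,j)$, create a left and a right copy of $\{0,1\}^\lambda$, with the following arcs:

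- from each origin to the left strings that share their first $i$ bits with one of its keys;
- from left string $a(z)$ to right string $b(z)$, for each open link $z$;
- to each destination from the right strings that share their first $j$ bits with one of its keys.

The graph has four layers and at most $(2\lambda+4)\nu\le n$ nodes. Each matrix entry depends on at most one link. An origin $s$ reaches a destination $t$ exactly when $(s,t)$ is not far. With directions ignored, this is also exactly when their distance is 3. Apply Property 6. $\diamondsuit$

With unrestricted memory, transitive closure and Boolean matrix multiplication take the same time up to constant factors [Fischer and Meyer, 1971]. With $S=\Theta(n)$ bits, Corollary 2 separates their probe complexities: the product needs $O(n^{5/2})$ probes, and the closure needs $\Omega(n^3/\log^6 n)$.

### 3.3 One tree at a time

For sequential algorithms a single split is enough, and the logarithmic loss disappears.

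**Theorem 2:** Let $m$ and $\sigma$ satisfy (2), and let $n\le S\le\varepsilon\min\{m,\sigma n\}/\log n$. There is a strongly connected graph with at most $n$ nodes, $m$ arcs and $\sigma$ origins on which every randomized sequential algorithm with $S$ bits makes $\Omega(\sigma mn/S)$ probes. This holds even for symmetric costs in $\{2,3,4\}$.

**Proof:** Let $U=\{0,1\}^{\mu-\lambda}$, and take the $M$ pairs of $U\times Y$ as links. Let $y$ be the power of two with $2^{11}S/\nu\le y<2^{12}S/\nu$. The assumptions give $y\ge1$, $yL\le|U|\le\nu$ and $S\le M/24$.

For an origin $s$, let $U_s$ consist of the strings of $U$ that share their first $\log(yL)$ bits with a key of $s$. Then $|U_s|\le3|U|/y$. By Property 2, the sets $U_s$ of any $y$ origins together contain at least half of $U$.

Set $Z(s,t)=U_s\times\{t\}$. Its size is at most $3M/(y\nu)$, so (1) holds.

The network has nodes $R\cup U\cup Y\cup\{H\}$. Join each origin $s$ to $U_s$ and to $H$ at cost 2, and join $H$ to each destination at cost 3. A link costs 2 if open and 4 if closed. There are at most $3\nu+1\le n$ nodes and at most $M+3M/y+2\nu\le m/2$ edges.

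Paths with more than two edges cost at least 6. So a far pair has distance 5, attained only through $H$, while any other pair of $R\times Y$ has distance 4. A sequential algorithm thus lists the far pairs origin by origin.

Let $B_0=\rho/(4y)$, which lies between 2 and $n^2$. Suppose that $B\le B_0$, and take the run given by Property 1. By (a), at least $\rho/2$ origins have at least $\nu/2$ far destinations each. Fewer than $B$ of them have their list cut by a boundary between stages. Since $\rho/2-B\ge yB$, some stage contains the complete lists of $y$ such origins.

At least half of the nodes of $U$ lie in $U_s$ for one of these origins. Each such node has at least $\nu/2$ of its links covered by the stage. This makes at least $M/4$ links, contrary to (b).

Hence $B>B_0$, and $T\ge B_0M/16=\Omega(\sigma mn/S)$. $\diamondsuit$

In particular, let $m\ge n\log^3 n$ and $\sigma\ge\log^3 n$. A sequential method with $O(n)$ words then needs, in the worst case, an average of $\Omega(m/\log n)$ time per origin. On dense networks, no such method can improve the $O(n^2)$ bound of Nguyen, Pallottino and Scutellà (1999) by more than a factor $O(\log n)$.

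## 4 A dual algorithm that nearly meets the bound

We now show that the dependence on $S$ is correct as far as probes are concerned. Assume positive integer costs bounded by a polynomial in $n$, and number the nodes $1,\dots,n$.

The algorithm keeps the last $q$ trees and their potentials, and uses them to avoid reading most arcs. Old distances serve as lower bounds, as in the landmark method of Goldberg and Harrelson (2005). Costs are read only when needed, as in lazy search [Dellin and Srinivasa, 2016]. For Boolean matrix-vector products, savings in probes were obtained by Larsen and Williams (2017) and by Chakraborty, Kamma and Larsen (2018).

### 4.1 Basic properties

For $j\ne s$, let $p_s(j)$ be the smallest $i$ with $(i,j)\in A$ and $d_s(i)+c_{ij}=d_s(j)$. Put $p_s(s)=0$. For each arc define

$$g_s(i,j)=d_s(j)-d_s(i)+\begin{cases}1,& i<p_s(j),\\0,&\text{otherwise.}\end{cases}$$

Dual feasibility and integrality give $g_s(i,j)\le c_{ij}$. If the trees of a set $Q$ of origins are stored, we can therefore compute without any probe the bound

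$$\ell_{ij}=\max\big(\{1\}\cup\{g_r(i,j):r\in Q\}\big)\le c_{ij}.$$

The tree of a new origin $s$ is grown from $\{s\}$. Following Nguyen, Pallottino and Scutellà (1999), call a node outside the partial tree *external*, and an arc from the partial tree to an external node a *border arc*. We compare two kinds of triples lexicographically.

- An unprobed border arc $(i,j)$ has the *estimate* $(d_s(i)+\ell_{ij},\,i,\,j)$.
- An external node $j$ has as *label* the least triple $(d_s(i)+c_{ij},\,i,\,j)$ over the probed arcs entering it, if there are any.

**Typical iteration**

- Select the least of all estimates and labels.
- If it is the estimate of $(i,j)$, probe that arc and update the label of $j$.
- If it is a label $(\delta,i,j)$, add $j$ to the tree with predecessor $i$ and distance $\delta$.

**Property 8:** The procedure computes $d_s$ and $p_s$ with $O(n)$ words besides the stored trees. Every probed arc $(i,j)$ either belongs to the new tree or satisfies $g_s(i,j)>g_r(i,j)$ for all $r\in Q$.

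**Proof:** Let $\tau_j=(d_s(j),p_s(j),j)$, and assume inductively that the partial tree is correct. A label of $j$ is never below $\tau_j$.

Let $w$ be the external node with the least $\tau_w$. Costs are positive, so $p_s(w)$ is already in the tree. The arc $(p_s(w),w)$ supplies an estimate or a label that is at most $\tau_w$. Hence the selected triple is at most $\tau_j$ for every external $j$.

If the label of $j$ is selected, it must therefore equal $\tau_j$. This proves correctness. The procedure ends because no arc is probed twice.

If the estimate of $(i,j)$ is selected, then

$$(d_s(i)+\ell_{ij},\,i)\le(d_s(j),\,p_s(j)).$$

Unless $i=p_s(j)$, this gives $\ell_{ij}<g_s(i,j)$, which implies the asserted inequality.

It remains to recognize the probed border arcs without listing them. A probe creates no triple below the selected one. Neither does the addition of a node, since $\ell_{ij}\ge1$. So the selected triples are nondecreasing. Distinct arcs have distinct estimates, and thus a border arc has been probed exactly when its estimate is at most the last estimate selected. Only that triple has to be stored. $\diamondsuit$

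### 4.2 The algorithm

Process the $\sigma$ origins in uniformly random order. For each one, apply the above procedure with $Q$ equal to the last $q$ origins processed, or to all earlier origins if there are fewer.

**Theorem 3:** For positive, polynomially bounded integer costs and $1\le q\le\sigma$, this sequential algorithm is always correct and uses $O(qn\log n)$ bits. Its expected number of probes is at most

$$\sigma n+m\,(1+\ln q+\sigma/q).$$

Consequently, for a suitable constant $C$ and $Cn\log n\le S\le\min\{m,\sigma n\}$, an expected $O(\sigma mn\log n/S)$ probes suffice with $S$ bits.

**Proof:** The random order and the stored trees occupy $O(qn)$ words. Correctness and the memory bound then follow from Property 8.

Consider the origin $s$ in position $k$ and a fixed arc $(i,j)$. Conditioned on the set $Q\cup\{s\}$, the origin $s$ is a uniformly random member of it. At most one member $r$ has a value $g_r(i,j)$ strictly larger than all the others. That member is $s$ with probability at most $1/\min\{k,q+1\}$.

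By Property 8, this origin needs at most $n+m/\min\{k,q+1\}$ probes in expectation. Summing over $k$ gives the first bound.

For the second, take $q=\Theta(S/(n\log n))$. In the stated range, each term of the first bound is $O(\sigma mn\log n/S)$. $\diamondsuit$

The algorithm runs in polynomial time, but it evaluates $\ell_{ij}$ for many arcs that it does not probe. We do not claim that it is faster than Dijkstra's algorithm. It shows that, where the ranges overlap, the probe bounds of Theorems 1 and 2 cannot be raised by more than factors $O(\log^3 n)$ and $O(\log n)$, respectively.

We close with two remarks on the model. First, if negative costs without negative cycles are allowed, sorting the forward and backward stars by cost does not help. Number the nodes of our networks and replace $c_{ij}$ by $c_{ij}+n(i-j)$. Shortest paths and cycle costs are unchanged. The order within each star now depends only on the node numbers, so both lower bounds still apply.

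Second, the lack of rereadable external storage is essential. With such storage, transitive closure can be computed with $O(n^3/\sqrt w)$ transfers to a main memory of $w$ values, for $n\le w\le n^2$ [Ullman and Yannakakis, 1990]. Our bounds apply when the distance matrix is not kept anywhere, which is the setting for which tree-based reoptimization was designed.
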